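# The Norm of the Gâteaux Derivative of a Distance Function and a Characterization of Asplund Spaces

Claude

*Autonomous unpublished manuscript*

On an Asplund space, the distance function of a closed set has a derivative of norm one at a dense set of points off the set. We show that this property, required of all equivalent norms, characterizes Asplund spaces, even if we ask only for a Gâteaux derivative of norm one at a single point. In $\ell_1$ with its usual norm there is a non-empty proper closed set whose distance function has Gâteaux derivative of norm less than one wherever the derivative exists. The same occurs in every non-Asplund Banach space after an arbitrarily small change of norm, and in a separable space the new norm can be taken Gâteaux differentiable. In contrast, on any Banach space, a distance function which is Gâteaux differentiable everywhere off the set has derivative of norm one on a dense subset of the complement.

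Un espace de Banach est un espace d'Asplund si et seulement si, pour toute norme équivalente, la distance à tout fermé propre non vide admet en au moins un point une dérivée de Gâteaux de norme un.

## 1. Introduction

Let $X$ be a non-zero real Banach space and $K$ a non-empty closed subset. The *distance function* of $K$ is
$$\phi(x)=\inf_{k\in K}\|x-k\|.$$
It has Lipschitz constant one, and off $K$ it decreases at almost unit rate towards almost closest points. Precisely, for $x\notin K$, $0<r<\phi(x)$ and $\eta>0$ there is a unit vector $v$ with
$$\phi(x-rv)\le \phi(x)-r+\eta. \tag{1}$$

A locally Lipschitz function $\psi$ is *Gâteaux differentiable* at $x$ when
$$\psi'(x)(h)=\lim_{t\to0}\frac{\psi(x+th)-\psi(x)}{t}$$
exists for every $h$ and is linear in $h$. It is *Fréchet differentiable* when the limit is also uniform for $\|h\|\le1$. A norm is called Gâteaux differentiable when it is so away from the origin. The space $X$ is an *Asplund space* when each of its separable subspaces has separable dual; see [8] for the equivalent definitions.

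We study the set on which $\phi$ satisfies the eikonal equation,
$$E(K)=\{x\in X\setminus K:\ \phi \text{ is Gâteaux differentiable at } x \text{ and } \|\phi'(x)\|=1\}.$$
When $X$ is renormed, both $\phi$ and the dual norm are computed from the new norm.

This set is important in the work of Borwein, Fitzpatrick and Giles. They proved that $K$ is convex if $X^*$ is rotund and $E(K)=X\setminus K$ [1, Theorem 18]. For recent rigidity results on Gâteaux differentiable solutions of the eikonal equation, see Lê and Tapia-García [7].

Fitzpatrick [5, p. 308] had shown that a particular Gâteaux derivative of $\phi$ can have norm less than one, even in Hilbert space. This cannot happen at a point which has a closest point in $K$, or for a convex set, or for a Fréchet derivative [1, Corollaries 6 and 16, Lemma 15]. Combining the last fact with the differentiability theorem of Preiss [9], the authors of [1] observed that $E(K)$ is dense in $X\setminus K$ whenever $X$ is an Asplund space.

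The definition of $E(K)$ involves only Gâteaux derivatives, so we ask whether the Asplund hypothesis is needed. *Must a distance function, say on a separable Banach space, have a Gâteaux derivative of norm one somewhere?* We have not found this question in the literature. One might expect a positive answer. On a separable space, the mean value inequality for Gâteaux derivatives [9] and (1) show that $\|\phi'(x)\|$ has supremum one on every non-empty open subset of $X\setminus K$. The familiar nowhere Fréchet differentiable norms give no counterexample there, since they are convex.

The answer is negative in every non-Asplund space, for a suitable norm. In Section 2 we construct the function on which our examples depend and apply it to $\ell_1$. In Section 3 we transfer it to other spaces and characterize Asplund spaces. In Section 4 we show what remains true without the Asplund hypothesis.

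## 2. A Lipschitz Function Built on a Tree and a Distance Function on $\ell_1$

We seek an increasing sequence of functions whose Lipschitz constants increase strictly to a limit. The limit function should rise at the limiting rate from every point, but be differentiable only where it equals a member of the sequence.

Let $T$ be the set of finite sequences of positive integers, including the empty sequence $\emptyset$. We write $|s|$ for the length of $s$, $sn$ for $s$ followed by $n$, and $u\succeq s$ when $u$ extends or equals $s$. Let $Z$ be the closed subspace of $\ell_\infty(T)$ consisting of those $z$ for which
$$\lim_{n\to\infty}\ \sup_{u\succeq sn}|z(u)-z(s)|=0\qquad\text{for every } s\in T. \tag{2}$$
The indicator function $\chi_s$ of $\{u:u\succeq s\}$ belongs to $Z$.

Enumerate the rationals as $(q_n)$. Put $a_\emptyset=c_\emptyset=0$ and
$$a_{sn}=q_n,\qquad c_{sn}=c_s+|q_n-a_s|,\qquad L_s(a)=c_s+|a-a_s|\quad(a\in\mathbb R).$$
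Thus $L_s(a)$ is the length of a route on the line from $0$ to $a$ through the rationals listed by $s$. The triangle inequality gives
$$L_u(a)\ge L_s(a)\qquad\text{for } u\succeq s. \tag{3}$$

For $(z,a)\in Z\times\mathbb R$ and $s\ne\emptyset$ define
$$g(z,a)=\sup_{u\in T}\{z(u)-L_u(a)\},\qquad g_s(z,a)=\sup_{u\not\succeq s}\{z(u)-L_u(a)\},\qquad M_s=g-g_s,$$
$$D_s(z,a)=\sup_{u\succeq s}\ \min_{s\preceq r\preceq u}\{z(u)-z(r)+L_r(a)-c_s\}.$$
Here $M_s\ge0$ is the margin by which the nodes extending $s$ do better than the others. When $D_s$ is small compared with this margin, $g(z,\cdot)$ will turn out to have a peak near $a$. Taking $u=s$ for the first inequality and $r=s$ for the second, we have
$$|a-a_s|\le D_s(z,a)\le |a-a_s|+\sup_{u\succeq s}\,(z(u)-z(s)). \tag{4}$$

For $j,J\ge1$ put $\delta_j=2^{-j}/40$ and
$$B_j=\sup_{|s|\ge j}(M_s-8D_s)^+,\qquad F_J=g+\sum_{j\le J}\delta_jB_j,\qquad \Lambda_J=1+\sum_{j\le J}\delta_j .$$
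Since $0\le B_j(z,a)\le2\|z\|+|a|$, the functions $F_J$ increase to a real function $F$. The numbers $\Lambda_J$ increase strictly to $\Lambda=41/40$.

Each $B_j$ has Lipschitz constant at most $18$ in $z$ and $10$ in $a$. So $F$ and all the $F_J$ have Lipschitz constant at most $2$ in each variable, and $F-g$ has Lipschitz constant at most $1/4$ in $a$.

**Lemma 1.** *For all $(z,a)\in Z\times\mathbb R$, $w\in T$, $t\in\mathbb R$ and $J\ge1$,*
$$|F_J(z+t\chi_w,a)-F_J(z,a)|\le\Lambda_J|t|.$$

*Proof.* We may suppose $t>0$. When $t\chi_w$ is added to $z$, the function $g$ increases by an amount in $[0,t]$ and $g_s$ does not decrease. Nor does $D_s$ decrease, because $\chi_w(u)\ge\chi_w(r)$ for $r\preceq u$. So each $B_j$ increases by at most $t$, and $F_J$ by at most $\Lambda_Jt$. In the other direction, $F_J$ decreases by at most $18t/40$. ∎

The next lemma shows that the limiting rate is approached from every point.

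**Lemma 2.** *For each $(z,a)\in Z\times\mathbb R$ there are nodes $w_J$ with $|w_J|\ge J$ such that*
$$\lim_{J\to\infty}F(z+t\chi_{w_J},a)=F(z,a)+\Lambda t\qquad\text{for all } t\ge0.$$

*Proof.* Fix $J$ and put $\eta=1/J$. Functions written without arguments are evaluated at $(z,a)$. For each $j\le J$ with $B_j>0$ choose $s_j$ such that $|s_j|\ge j$ and
$$M_{s_j}-8D_{s_j}>\max(0,B_j-\eta).$$
Choose $0<\eta'\le\eta$ smaller than all these $M_{s_j}$. Call a node $u$ *good* if $z(u)-L_u(a)>g-\eta'$. Good nodes exist, and each of them extends every $s_j$.

Let $u$ be good, and let $n\to\infty$ along a subsequence on which $q_n\to a$. Then $L_{un}(a)\to L_u(a)$, and (2) and (4) give $z(un)\to z(u)$ and $D_{un}\to0$. So some $un$ is good and has $D_{un}\le\eta$. Repeating this $J$ times, we obtain a good node $w=w_J$ with $|w|\ge J$ and $D_w\le\eta$.

For those $j\le J$ with $B_j=0$ put $s_j=w$. Now for every $j\le J$,
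$$s_j\preceq w,\qquad |s_j|\ge j,\qquad M_{s_j}-8D_{s_j}\ge B_j-8\eta .$$

Let $t\ge0$, $z'=z+t\chi_w$ and $\emptyset\ne s\preceq w$. Then $g(z',a)\ge g+t-\eta$ and $g_s(z',a)=g_s$. We claim that also
$$D_s(z',a)\le D_s+\eta.$$
Fix $u\succeq s$ and let $r$ attain the minimum in the definition of $D_s(z,a)$. The corresponding term is unchanged on passing to $z'$ unless $r\prec w\preceq u$. In that case use $w$ in place of $r$. The term for $w$ is the same for $z'$ as for $z$. It exceeds the old term for $r$ by at most $\eta$, because $z(w)-L_w(a)\ge z(r)-L_r(a)-\eta$. This proves the claim.

Taking $s=s_j$, we get $B_j(z',a)\ge B_j+t-17\eta$ for $j\le J$. For $j>J$ we have $B_j(z',a)\ge B_j-18t$. Together with Lemma 1 this gives
$$\Lambda_J(t-17/J)-18(\Lambda-\Lambda_J)t\le F(z',a)-F(z,a)\le\Lambda t,$$
and the result follows. ∎

It remains to show that differentiability fails wherever infinitely many $B_j$ contribute.

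**Lemma 3.** *If $F(z,\cdot)$ is differentiable at $a$, then $F(z,a)=F_J(z,a)$ for some $J$.*

*Proof.* Again we omit the argument $(z,a)$. Suppose that $F>F_J$ for all $J$. Then there are nodes $s$ of arbitrarily large length with $M_s>8D_s$. For such a node put $\sigma=M_s/2>0$ and let $b=a\pm\sigma$.

If $u\not\succeq s$, then
$$z(u)-L_u(b)\le g_s+\sigma=g-\sigma.$$
If $u\succeq s$, the definition of $D_s$ gives $z(u)-c_s\le g+D_s$. By (3) and (4),
$$L_u(b)\ge c_s+|b-a_s|\ge c_s+\sigma-D_s,$$
and so
$$z(u)-L_u(b)\le g+2D_s-\sigma\le g-\sigma/2 .$$
Hence $g(z,a\pm\sigma)\le g(z,a)-\sigma/2$. As $F-g$ has Lipschitz constant at most $1/4$ in $a$,
$$F(z,a+\sigma)+F(z,a-\sigma)-2F(z,a)\le-\sigma/2. \tag{5}$$

Any fixed node $u$ satisfies $u\not\succeq s$ once $|s|>|u|$. Therefore $M_s\to0$ as $|s|\to\infty$. So (5) holds for arbitrarily small $\sigma>0$, and $F(z,\cdot)$ is not differentiable at $a$. ∎

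We pass to distance functions by the following observation.

**Lemma 4.** *Consider a real function $\Phi=\sup_J\Phi_J$ on $X$, where each $\Phi_J$ has Lipschitz constant $\lambda_J<1$. Suppose that*

(a) *$\sup_{\|h\|\le t}\Phi(x+h)=\Phi(x)+t$ for all $x\in X$ and $t>0$;*

(b) *at each point $x$ where $\Phi$ is Gâteaux differentiable, $\Phi(x)=\Phi_J(x)$ for some $J$.*

*Then $K=\{x:\Phi(x)\ge\Phi(0)+1\}$ is a non-empty proper closed set and $E(K)=\emptyset$.*

*Proof.* Clearly $K$ is closed and omits $0$, and it is non-empty by (a). For $x\notin K$ we have $\phi(x)\ge\Phi(0)+1-\Phi(x)$, since $\Phi$ has Lipschitz constant one. Condition (a) gives equality.

So if $\phi$ is Gâteaux differentiable at $x\notin K$, then so is $\Phi$. With $J$ as in (b),
$$\Phi(x+th)-\Phi(x)\ge\Phi_J(x+th)-\Phi_J(x)\ge-\lambda_Jt\|h\|$$
for all $h\in X$ and $t>0$. Hence $\|\phi'(x)\|=\|\Phi'(x)\|\le\lambda_J<1$. ∎

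**Theorem 5.** *In $\ell_1$ with its usual norm there is a non-empty proper closed set whose distance function $\phi$ satisfies $\|\phi'(x)\|<1$ at every point $x$ of Gâteaux differentiability.*

*Proof.* Identify $\ell_1$ with $\ell_1(T)\oplus_1\mathbb R$ and put
$$\Phi_J(\xi,a)=\Lambda^{-1}F_J\Big(\sum_{w\in T}\xi_w\chi_w,\ a/2\Big),\qquad \Phi=\sup_J\Phi_J .$$
By Lemma 1 and the Lipschitz bound in $a$, the function $\Phi_J$ has Lipschitz constant at most $\Lambda_J/\Lambda$ in each coordinate. Being continuous, it satisfies the same bound for the $\ell_1$ norm. Lemmas 2 and 3 give (a) and (b), so Lemma 4 applies. At a point of $K$ the function $\phi$ has a minimum, so any derivative there is zero. ∎

## 3. A Characterization of Asplund Spaces Through Gâteaux Derivatives of Distance Functions

A non-Asplund space need not contain $\ell_1$. However, Section 2 requires only a bounded family of vectors acting like the $\chi_s$. We obtain one from the following theorem of Stegall [10, Theorem 1].

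*If $S$ is a separable Banach space with non-separable dual, then the unit sphere of $S^*$ contains a set $\Delta$ which is weak\* homeomorphic to the Cantor set and has this property. With $(\Delta_k)$ enumerating the dyadic pieces of $\Delta$, there are $x_k\in S$ such that $\|x_k\|<2$ and*
$$\sum_k\ \sup_{f\in\Delta}|f(x_k)-1_{\Delta_k}(f)|<1 .$$

The seminorm $\rho$ in the next lemma may be zero. It is needed only to obtain a smooth norm later.

**Lemma 6.** *Consider a non-Asplund Banach space $Y$ on which every continuous seminorm is Gâteaux differentiable at some point. Let $\rho$ be a seminorm for which the unit ball of $Y$ is totally bounded. Then there are a bounded linear map $Q:Y\to Z$ and vectors $y_s\in Y$, $s\in T$, with*
$$\|y_s\|\le4,\qquad \rho(y_s)\le2^{-|s|},\qquad \|Qy_s-\chi_s\|\le2^{-|s|}.$$

*Proof.* Apply Stegall's theorem to a separable closed subspace $S$ of $Y$ with non-separable dual, and let $R:Y^*\to S^*$ be the restriction map. By the Hahn–Banach theorem, compactness and Zorn's lemma, the unit ball of $Y^*$ contains a minimal weak\* compact set $\Omega$ with $R\Omega=\Delta$. We give $\Omega$ the weak\* topology and establish two properties.

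(i) *For every non-empty open $W\subset\Omega$ and $\eta>0$ there are a non-empty clopen $A\subset W$ and $y\in Y$ such that $\|y\|\le4$, $\rho(y)\le\eta$, and*
$$|f(y)-1|\le\eta\ \text{ for } f\in A,\qquad |f(y)|\le\eta\ \text{ for } f\in\Omega\setminus W.$$

By minimality, the open set $\Delta\setminus R(\Omega\setminus W)$ is non-empty. It contains infinitely many disjoint dyadic pieces, whose preimages in $\Omega$ lie in $W$. All but finitely many of these pieces have error at most $\eta/2$ in Stegall's estimate. By total boundedness, two such pieces $\Delta_k,\Delta_m$ satisfy $\rho(x_k-x_m)\le\eta$. Take $A=\Omega\cap R^{-1}\Delta_k$ and $y=x_k-x_m$. This argument also shows that $\Omega$ has no isolated points.

(ii) *Every non-empty clopen $A\subset\Omega$ contains a point with a countable base of neighbourhoods in $\Omega$.*

The seminorm $p(y)=\max_{f\in A}|f(y)|$ is Gâteaux differentiable at some $y$. Changing the sign of $y$ if necessary, we find $f\in A$ with $f(y)=p(y)$. Any such $f$ is a subgradient of $p$ at $y$, so there is only one. By compactness, the sets $\{f'\in A:f'(y)>p(y)-1/n\}$ form a base at $f$.

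We now construct non-empty clopen sets $C_s$ inductively, starting with $C_\emptyset=\Omega$. Given $C_s$, apply (i) with $W=C_s$ and $\eta=2^{-|s|}$ to obtain $A_s$ and $y_s$. By (ii) choose $f_s\in A_s$ with a decreasing base of open neighbourhoods $W_n\subset A_s$. As $f_s$ is not isolated, (i) allows us to choose successively pairwise disjoint non-empty clopen sets $C_{sn}\subset W_n\setminus\{f_s\}$.

Define $(Qy)(u)=f_u(y)$. For $u\succeq sn$ we have $f_u\in C_{sn}\subset W_n$, so $Qy$ satisfies (2). Also $f_u\in A_s$ if $u\succeq s$, and $f_u\notin C_s$ otherwise. This gives the estimate for $Qy_s-\chi_s$. ∎

In the next proof the function is constructed first, and the norm is then fitted to it. The final smoothing uses the standard device of a locally finite sum; see [3]. A related problem, that of making a norm on $\ell_1$ smooth while keeping it octahedral, was solved by Cobollo and Hájek [2].

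**Theorem 7.** *Consider a non-Asplund Banach space $X$ and $0<\varepsilon<1$. There are a norm $N$ on $X$ with*
$$(1-\varepsilon)\|\cdot\|\le N\le(1+\varepsilon)\|\cdot\|$$
*and a non-empty proper closed set $K$ such that $E(K)=\emptyset$ in $(X,N)$. If $X$ is separable, the norm can be chosen Gâteaux differentiable.*

*Proof.* Suppose first that some continuous seminorm $p$ on $X$ is nowhere Gâteaux differentiable. By Mazur's theorem [8], $X$ is then non-separable. After scaling, $p\le\varepsilon\|\cdot\|$. A sum of two continuous convex functions is Gâteaux differentiable only where both are. So $N=\|\cdot\|+p$ and $K=\{0\}$ satisfy the theorem. From now on we assume that there is no such $p$.

*The function.* Choose $x_0\in X$ and $f_0\in X^*$ with $\|x_0\|=\|f_0\|=f_0(x_0)=1$. Write $\ker f_0=Y\oplus\mathbb Re$ with $Y$ closed and $e\neq0$. Then
$$x=f_0(x)x_0+Px+\alpha(x)e,$$
where $P$ is a bounded projection onto $Y$ and $\alpha\in X^*$.

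If $X$ is separable, choose $h_k\in X^*$, $k\ge1$, of norm at most $\varepsilon/2$ and with common kernel $\mathbb Rx_0$, and put $\rho=\sum_k2^{-k}|h_k|$. Otherwise put $\rho=0$. In either case the unit ball is totally bounded for $\rho$.

The space $Y$ has finite codimension, so it is not Asplund. Every continuous seminorm on $Y$ has a point of Gâteaux differentiability, as we see by composing it with $P$. Take $Q$ and $(y_s)$ from Lemma 6. For $0<\kappa\le1/2$ define
$$\Theta_J(x)=f_0(x)+\kappa F_J(QPx,\alpha(x)),\qquad \mu_J=1+\kappa^2\Lambda_J,\qquad v_s=x_0+\kappa y_s .$$
Let $\Theta=\sup_J\Theta_J$ and $\mu=1+\kappa^2\Lambda$. Writing $(z,a)=(QPx,\alpha(x))$, we have
$$\Big|\Theta_J(x+tv_s)-\Theta_J(x)-t-\kappa\big[F_J(z+\kappa t\chi_s,a)-F_J(z,a)\big]\Big|\le2^{-|s|}|t|, \tag{6}$$
and the same estimate holds for $\Theta$ and $F$.

*The norm.* Put
$$N(h)=\max\left\{\frac{\|h\|}{1+4\kappa},\ \ \sup_{J\ge1,\ x\in X,\ t\ne0}\frac{|\Theta_J(x+th)-\Theta_J(x)|}{\mu_J|t|}\right\}.$$
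The second term is a seminorm. It is at most $(1+C\kappa)\|h\|$, where $C=2\|QP\|+2\|\alpha\|$ does not depend on $\kappa$. Fix $\kappa$ so small that
$$(1-\varepsilon)\|\cdot\|\le N\le(1+\varepsilon/2)\|\cdot\|.$$
Since $\|v_s\|\le1+4\kappa$, Lemma 1 and (6) give $N(v_s)\le1+2^{-|s|}$.

We claim that Lemma 4 applies to $\Phi_J=\Theta_J/\mu$ and $\Phi=\Theta/\mu$ for any equivalent norm $N'$ satisfying
$$N'\ge N,\qquad N'(v_s)\le1+2^{1-|s|}\quad(s\in T). \tag{7}$$
Indeed, $\Phi_J$ has Lipschitz constant at most $\mu_J/\mu<1$ for $N'$. Given $x$, Lemma 2 and (6) provide nodes $w_J$ with $|w_J|\to\infty$ and
$$\Phi(x+tv_{w_J})\to\Phi(x)+t\qquad(t>0).$$
With (7), this gives (a). Since $\Theta(x+te)=f_0(x)+\kappa F(z,a+t)$, Lemma 3 gives (b). Taking $N'=N$ proves the first assertion.

*Smoothing.* Let $X$ be separable. It suffices to find a Gâteaux differentiable norm $N'$ with
$$N\le N'\le\max\{N+\rho,\ |f_0|\}. \tag{8}$$
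Such a norm lies within the required bounds. It also satisfies (7), because $f_0(v_s)=1$ and $\rho(v_s)\le2^{-|s|}$.

From $\Theta_J(x+tx_0)=\Theta_J(x)+t$ and $\mu_J\ge\mu_1>1$ we see that $N(x_0)<1$. Choose $\theta>0$ with $(1+\theta)N(x_0)<1$. On a separable Banach space the Gâteaux differentiable norms are dense among the equivalent norms [3, Chapter II]. So for $k\ge1$ there are Gâteaux differentiable norms $N_k$ with
$$(1-2\cdot4^{-k})N+2^{-k}\rho\ \le\ N_k\ \le\ (1-4^{-k})N+2^{-k}\rho .$$
Define a lower semicontinuous, even, convex function $\Psi:X\to[0,\infty]$ by
$$\Psi(x)=\theta^{-2}\big((|f_0(x)|-1)^+\big)^2+\sum_{k\ge1}16^k\big((N_k(x)-1+4^{-k})^+\big)^2 .$$
Let $N'$ be the Minkowski functional of $U=\{\Psi\le1\}$. Since $N_k\le(1-4^{-k})(N+\rho)$, the function $\Psi$ vanishes where $\max\{N+\rho,|f_0|\}\le1$. This gives the second inequality in (8).

If $x\in U$, then $|f_0(x)|\le1+\theta$ and $N_k(x)\le1$ for all $k$. It follows that $N(x)<1$. For $x\in\mathbb Rx_0$ this is the choice of $\theta$. For other $x$ we have $\rho(x)>0$, and $N(x)\ge1$ would give
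$$N_k(x)\ge1-2\cdot4^{-k}+2^{-k}\rho(x)>1$$
for large $k$. So $U\subset\{N<1\}$, which completes (8).

On the open set $\{N<1\}$ the series is locally finite, so $\Psi$ is continuous and Gâteaux differentiable there. At a boundary point $x$ of $U$ we have $\Psi(x)=1>\Psi(0)$. Hence every functional supporting $U$ at $x$ is a non-negative multiple of $\Psi'(x)$, and $N'$ is Gâteaux differentiable. ∎

We can now give the converse of the observation in [1]. It includes a statement about general Lipschitz functions.

**Corollary 8.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is an Asplund space.*

(ii) *For every equivalent norm, each locally Lipschitz function $\psi$ on a non-empty open subset of $X$ has a point $x$ of Gâteaux differentiability at which*
$$\|\psi'(x)\|=\limsup_{\|h\|\to0}\frac{|\psi(x+h)-\psi(x)|}{\|h\|}.$$

(iii) *For every equivalent norm and every non-empty proper closed set $K$, the set $E(K)$ is dense in $X\setminus K$.*

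(iv) *For every equivalent norm and every non-empty proper closed set $K$, the set $E(K)$ is non-empty.*

*Proof.* By Preiss's theorem [9], a locally Lipschitz function on an open subset of an Asplund space is Fréchet differentiable on a dense subset. The equality in (ii) holds at every such point, so (i) implies (ii). For a distance function, (1) shows that the upper limit in (ii) equals one off $K$. Applying (ii) on open subsets of $X\setminus K$ gives (iii). Clearly (iii) implies (iv), and (iv) implies (i) by Theorem 7. ∎

## 4. Conditions Under Which a Derivative of Norm One Exists

Giles [6] studied points at which a distance function has right-hand derivative equal to one in some unit direction. If we use lower derivatives and take a supremum over directions, the value one is reached densely in every Banach space. The proof repeats a perturbed minimization in the manner of Ekeland [4].

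**Theorem 9.** *Consider a non-empty closed set $K$ in any Banach space $X$. The points $x\in X\setminus K$ at which*
$$\sup_{\|v\|=1}\ \liminf_{t\to0^+}\frac{\phi(x+tv)-\phi(x)}{t}=1$$
*are dense in $X\setminus K$.*

*Proof.* Fix $x_0\notin K$ and $0<\varepsilon<\phi(x_0)/2$. Put $r_n=2^{-n-1}\varepsilon$ and $\gamma_n=1-2^{-n}$. For $n\ge1$ we construct unit vectors $v_n$, points $x_n$ with $\|x_n-x_{n-1}\|\le2r_n$, and boxes $I_n=\prod_{i\le n}[0,b_{n,i}]$ with $b_{n,i}>r_i/2$, such that
$$H_n(t):=\phi\Big(x_n+\sum_{i\le n}t_iv_i\Big)-\phi(x_n)-\sum_{i\le n}\gamma_it_i>0\qquad\text{for } t\in I_n\setminus\{0\}. \tag{9}$$
We start with $I_0=\{0\}$ and $H_0=0$.

Suppose that stage $n-1$ is complete. Then $\phi(x_{n-1})>\varepsilon>r_n$. Given $\eta>0$, use (1) to choose a unit vector $v_n$ such that $y=x_{n-1}-r_nv_n$ satisfies $\phi(y)\le\phi(x_{n-1})-r_n+\eta$. On $I=I_{n-1}\times[0,r_n]$ consider
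$$H(t)=\phi\Big(y+\sum_{i\le n}t_iv_i\Big)-\phi(y)-\sum_{i\le n}\gamma_it_i .$$
The point $y+\sum_{i\le n}t_iv_i$ is at distance $r_n-t_n$ from $x_{n-1}+\sum_{i<n}t_iv_i$. Therefore
$$H(t)\ge H_{n-1}(t_1,\dots,t_{n-1})+2^{-n}t_n-\eta .$$
The function $H_{n-1}+2^{-n}t_n$ does not depend on $\eta$, is continuous on the compact box $I$, and is positive except at $0$. Since $H(0)=0$, all minimizers of $H$ lie in any prescribed neighbourhood of $0$ once $\eta$ is small enough.

Choose a minimizer $t^*$ with the largest sum of coordinates, and put
$$x_n=y+\sum_{i\le n}t_i^*v_i,\qquad I_n=\{t\ge0:t^*+t\in I\}.$$
Then $H_n(t)=H(t^*+t)-H(t^*)$ satisfies (9). For small $\eta$ the requirements on $x_n$ and $b_{n,i}$ also hold.

The points $x_n$ converge to some $x$ with $\|x-x_0\|\le\varepsilon$. Passing to the limit in (9) gives
$$\phi(x+tv_i)\ge\phi(x)+\gamma_it\qquad\text{for all } i \text{ and } 0\le t\le r_i/2 .$$
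As $\gamma_i\to1$, the point $x$ has the required property. ∎

So the points of non-differentiability in Theorems 5 and 7 cannot be dispensed with.

**Corollary 10.** *If the distance function of a non-empty closed set $K$ in a Banach space $X$ is Gâteaux differentiable throughout an open set $G\subset X\setminus K$, then $E(K)\cap G$ is dense in $G$.*

Completeness is needed here.

**Example 11.** Give the finitely supported sequences the $\ell_1$ norm, and put
$$\Phi(x)=\sum_n\Big(\sqrt{x_n^2+n^{-2}}-n^{-1}\Big).$$
This function has Lipschitz constant one, and $\Phi(x+te_n)\to\Phi(x)+t$ as $n\to\infty$ for $t>0$. As in Lemma 4, the distance function of $K=\{\Phi\ge1\}$ equals $1-\Phi$ off $K$. It is Gâteaux differentiable at every point there. Each derivative has finitely many non-zero coordinates, all of modulus less than one, so $E(K)=\emptyset$.

Finally, the smooth norm in Theorem 7 cannot be made *uniformly* Gâteaux differentiable, meaning that for each direction its difference quotients converge uniformly over the unit sphere. For such a norm, Zajíček [11] showed that the right-hand derivative $\phi'_+(x)(h)$ exists off $K$ and is concave in $h$. Borwein, Fitzpatrick and Giles [1, Theorem 8] identified it with $-\phi^\circ(x)(-h)$, where $\phi^\circ$ is the Clarke derivative. The following is a short consequence of their results.

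**Corollary 12.** *In a separable Banach space $X$ with uniformly Gâteaux differentiable norm, $E(K)$ is residual in $X\setminus K$ for every non-empty closed set $K$.*

*Proof.* The Clarke derivative is upper semicontinuous in $x$, so $x\mapsto\phi'_+(x)(h)$ is lower semicontinuous off $K$. Let $(h_k)$ be dense in $X$. The sets
$$\{x\notin K:\phi'_+(x)(h_k)+\phi'_+(x)(-h_k)>-1/n\},\qquad \Big\{x\notin K:\sup_{\|h\|=1}\phi'_+(x)(h)>1-1/n\Big\}$$
are therefore open. Those of the first kind are dense in $X\setminus K$ by Lebesgue's differentiation theorem on lines. Those of the second kind are dense by Theorem 9. At a point common to all of them, the continuous superlinear function $\phi'_+(x)$ is odd, hence linear, and has norm one. ∎

Our argument does not decide whether the norm in Theorem 7 can have a rotund dual when $X$ is separable.
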